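# A Characterization of Self-Concordant Volumetric Barrier Decomposition for Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Zhu [3] proposed decomposition algorithms for two-stage stochastic semidefinite programs (SSDP's) that smooth each second-stage problem with the volumetric barrier of its own feasible set. This barrier is built from derivatives in the second-stage variables alone, while the algorithms need self-concordance in the first-stage variables. We ask which recourse matrices and costs guarantee this property for all values of the remaining data.

Assume that the second-stage solution sets are nonempty and bounded, and that the recourse matrices have no common null vector. We prove that the guarantee holds exactly when the recourse is *minimal*, meaning that restricting the matrix inequality to any hyperplane makes the level sets of the cost unbounded. For minimal recourse the scale factor 8 suffices in all dimensions, and polynomial iteration bounds follow. For any other recourse no factor suffices, contrary to [3, Theorem 4]. With $m_2$ second-stage variables and matrices of order $n_2$, every such recourse is minimal if $m_2>n_2(n_2-1)/2$, almost none is minimal otherwise, and none is if $m_2<n_2/2$. We also lower the factor $225\sqrt n$ in Anstreicher's volumetric barrier for semidefinite programming to $2(1+\sqrt n)$.

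**AMS Subject Classifications:** 90C15, 90C22, 90C51

**Keywords:** Stochastic semidefinite programming, volumetric barrier, self-concordance, recourse function, decomposition

## 1 Introduction

Zhao [14] showed that logarithmic barriers turn the recourse functions of a stochastic linear program (SLP) into a self-concordant family. Mehrotra and Özevin [7] did the same for SSDP's, and Chen and Mehrotra [4] for convex programs with self-concordant barriers. Ariyawansa and Zhu [3] replaced the logarithmic barrier by the volumetric barrier of Vaidya [13], in the semidefinite form studied in [9] and by Anstreicher [2]. Their construction has since been applied to other stochastic programs (see, for example, [1]). Barriers with parameter nearly linear in the dimension are now known for polyhedra [6] and spectrahedra [11].

The barriers in [2, 6, 11, 13] take a determinant over all directions in which the point can move. The second-stage barrier of [3] takes it over the second-stage directions only, and is then differentiated in other directions. The general theory does not cover this situation, and we know of no work that determines when the result is self-concordant.

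This paper settles that question for recourse with nonempty bounded solution sets and no common null vector. Self-concordance holds for all technology matrices and right-hand sides if and only if the recourse is minimal (Theorem 1). The reason is a spectral gap: for minimal recourse, the matrix that plays the role of Vaidya's leverage scores is at least $\frac12I$ at every second-stage center. For non-minimal recourse, and for each tolerance, there is an instance on which the algorithms stop far from the optimum (Theorem 8). For SLP's with generic costs, self-concordance uniform in the barrier parameter fails on every instance whose expected recourse is not affine (Theorem 4).

These results correct [3], whose statements we number as in the technical report. Its Theorem 4 asserts self-concordance for every recourse. The proof uses a lower bound on leverage (Proposition 6) and the vanishing of a mixed derivative (Proposition 8). Neither holds in general. Our Theorem 2 and Lemma 1 replace them.

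We now fix notation. The space of real symmetric matrices of order $n$ is $\mathbb S^n$, with inner product $U\bullet V:=\operatorname{trace}(UV)$, Frobenius norm $\|U\|$ and spectral norm $|U|$. For a list of matrices $T_i$ we write $T(x):=\sum_ix_iT_i$. The letter $M$ denotes a positive constant that may change between formulas. An SSDP with $K$ realizations is the problem

$$\text{minimize } b^\top y+\sum_{k=1}^KQ^{(k)}(y)\quad\text{subject to } S_1(y):=A(y)-C\succeq0,\tag{1}$$

where $Q^{(k)}(y)$ is the optimal value of

$$\text{minimize }(d^{(k)})^\top x\quad\text{subject to } S_2^{(k)}(y,x):=W^{(k)}(y)+T^{(k)}(x)-D^{(k)}\succeq0.\tag{2}$$

Here $y\in\mathbb R^{m_1}$, $x\in\mathbb R^{m_2}$, $S_1\in\mathbb S^{n_1}$ and $S_2^{(k)}\in\mathbb S^{n_2}$. The probabilities are absorbed into the costs $d^{(k)}$. We call $(T^{(k)},d^{(k)})$ the *recourse* of realization $k$. In the *linear setting* all data matrices are required to be diagonal, and (1, 2) is an SLP.

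Section 2 collects standard tools, and §3 defines the barrier problem and bounds its derivatives. The characterization is proved in §4. The algorithms are stated in §5 and analyzed in §6.

## 2 Preliminaries

**Definition 1** (Nesterov and Nemirovskii [9]). A convex $C^3$ function $g$ on an open convex set is *$\alpha$-self-concordant* if

$$|\nabla^3g[\xi,\xi,\xi]|\le2\alpha^{-1/2}(\nabla^2g[\xi,\xi])^{3/2}$$

at every point and for every $\xi$. It is *strongly* so if it also tends to infinity at every boundary point.

For $\alpha=1$ put $\|\xi\|_y:=(\nabla^2g(y)[\xi,\xi])^{1/2}$. Then $|\nabla^3g[\zeta,\xi,\xi]|\le2\|\zeta\|_y\|\xi\|_y^2$ by [9, Appendix 1].

**Proposition 1** ([8, §4.1]). *Let $g$ be strongly 1-self-concordant with positive definite Hessian. Let $\Delta y$ be the Newton direction at $y$, and let $\delta:=\|\Delta y\|_y$.*

1. *If $\|y'-y\|_y<1$, then $\|\xi\|_{y'}\le\|\xi\|_y/(1-\|y'-y\|_y)$.*
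2. *If $\delta<1$, then $g$ has a minimizer $y^*$ with $\|y-y^*\|_y\le\delta/(1-\delta)$. Also $y+\Delta y$ lies in the domain, and the value of $\delta$ there is at most $\delta^2/(1-\delta)^2$.*
3. *The step $\Delta y/(1+\delta)$ stays in the domain and lowers $g$ by at least $\delta-\ln(1+\delta)$.*

**Proposition 2.** *Let $h$ be $\alpha$-self-concordant on an interval, with $h''(t_0)>0$, and let $\ell:=(\alpha/h''(t_0))^{1/2}$. Then*

$$h''(t)\ge\alpha(\ell+|t-t_0|)^{-2}.$$

*If $h$ is moreover defined and nonincreasing on $[t_0,\infty)$, then $h(t)\le-\alpha\ln t+O(1)$ as $t\to\infty$.*

*Proof.* The derivative of $(h'')^{-1/2}$ is at most $\alpha^{-1/2}$ in absolute value, which gives the first claim. For the second, integrate $-h'(t)\ge\int_t^\infty h''\ge\alpha/(\ell+t-t_0)$. □

The next statement rests on the standard cumulant formulas for determinantal measures (see [12]).

**Proposition 3.** *Let $\mathcal U\in\mathbb R^{N\times m}$ have orthonormal columns, and let $P:=\mathcal U\mathcal U^\top$. Choose a set $J$ of $m$ rows with probability $\det(\mathcal U_J)^2$. For a diagonal matrix $\Lambda$ put $Y:=\sum_{e\in J}\Lambda_{ee}$. Then $\mathbb Ee^Y=\det(\mathcal U^\top e^\Lambda\mathcal U)$, and*

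$$\mathbb EY=P\bullet\Lambda,\qquad\operatorname{Var}Y\le P\bullet\Lambda^2,\qquad|\mathbb E(Y-\mathbb EY)^3|\le2|\Lambda|\operatorname{Var}Y.$$

*Proof.* The first identity is the Cauchy–Binet formula. Put $\Lambda_r:=\mathcal U^\top\Lambda^r\mathcal U$ and $H:=(I-P)\Lambda P$. Differentiating $\ln\det(\mathcal U^\top e^{t\Lambda}\mathcal U)$ at $0$ gives the mean $\operatorname{trace}\Lambda_1$, the variance $\operatorname{trace}(\Lambda_2-\Lambda_1^2)=\|H\|^2$, and the third central moment

$$\operatorname{trace}(\Lambda_3-3\Lambda_1\Lambda_2+2\Lambda_1^3)=\operatorname{trace}(H^\top\Lambda H)-\operatorname{trace}(H\Lambda H^\top).$$

Each term on the right is at most $|\Lambda|\,\|H\|^2$ in absolute value. □

## 3 The Volumetric Barrier Problem

When a single realization is under discussion we omit $k$ and write $m,n$ for $m_2,n_2$.

### 3.1 Formulation

**Definition 2.** A recourse $(T,d)$ is *coercive on* a subspace $E\subseteq\mathbb R^n$ if $x=0$ is the only vector satisfying

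$$d^\top x\le0\quad\text{and}\quad w^\top T(x)w\ge0\ \text{ for all }w\in E.$$

It is *coercive* if it is coercive on $\mathbb R^n$. It is *minimal* if it is coercive, but is not coercive on any hyperplane $v^\perp$. In the linear setting only coordinate vectors $v$ are tested.

Coercivity says that (2), when feasible, has a nonempty bounded solution set. A linear recourse is minimal when deleting any one constraint destroys this property.

If $(T,d)$ is coercive on $E$, then the restrictions of the quadratic forms $T_i$ to $E$ are linearly independent. Moreover, for each $S_0$ there are $a>0$ and $M$ such that

$$d^\top x\ge a\|x\|-M\quad\text{whenever }S_0+T(x)\text{ is positive semidefinite on }E.\tag{3}$$

Otherwise there would be such points $x_j$ with $d^\top x_j<\|x_j\|/j-j$. Then $\|x_j\|\to\infty$, and a limit point of $x_j/\|x_j\|$ would violate Definition 2.

Define

$$\mathcal F_1:=\{y:S_1(y)\succ0\},\qquad\mathcal F_2^{(k)}:=\{y:S_2^{(k)}(y,x)\succ0\text{ for some }x\},$$

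and let $\mathcal F_0$ be the intersection of all these sets. The following assumptions remain in force throughout.

**Assumption 1.** $\mathcal F_0\ne\emptyset$, and the $A_i$ are linearly independent.

**Assumption 2.** Each recourse is coercive.

**Assumption 3.** For each $k$, the matrices $T_i^{(k)}$ have no common null vector.

In the linear setting Assumption 3 says that every second-stage constraint involves $x$. A minimal recourse satisfies it automatically.

For $S\succ0$ and weights $c_2>0$, $c_0\ge0$, put

$$V(S):=\tfrac12\ln\det\big[\operatorname{trace}(S^{-1}T_iS^{-1}T_j)\big]_{i,j=1}^m,\qquad\Phi(S):=c_2V(S)-c_0\ln\det S.$$

Then $V(S_2(y,x))$ is the second-stage barrier of [3]. The first-stage barrier $V_1(y)$ is formed in the same way from the $A_i$ and $S_1(y)$. For $\mu>0$ and $c_1>0$ define

$$\rho(\mu,y):=\min_x\ \{d^\top x+\mu\Phi(S_2(y,x))\},\tag{4}$$

$$\eta(\mu,y):=b^\top y+\mu c_1V_1(y)+\sum_{k=1}^K\rho_k(\mu,y).\tag{5}$$

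The case $c_0=0$ is that of [3]. We allow $c_0>0$ in order to measure how much of the logarithmic barrier is needed when that case fails. We write

$$\vartheta_2:=c_2m_2+c_0n_2,\qquad\vartheta:=c_1m_1+K\vartheta_2.$$

Note that $\Phi(tS)=\Phi(S)-\vartheta_2\ln t$.

### 3.2 Derivatives of $\Phi$ and $\rho$

Let $L$ be the span of the $T_i$. Given $S\succ0$, write $\bar B:=S^{-1/2}BS^{-1/2}$ and $\bar L:=S^{-1/2}LS^{-1/2}$. As in [2], take an orthonormal basis $U_1,\dots,U_m$ of $\bar L$ and set

$$\Sigma:=\sum_{j=1}^mU_j^2,\qquad G:=c_2\Sigma+c_0I.$$

The matrix $\Sigma$ does not depend on the basis, so

$$\operatorname{trace}\Sigma=m,\qquad X^2\preceq\|X\|^2\Sigma\quad\text{for }X\in\bar L.\tag{6}$$

Assumption 3 gives $\Sigma\succ0$. The next proposition uses only the linear independence of the $T_i$.

**Proposition 4.** *Let $S\succ0$, $B\in\mathbb S^n$ and $q:=G\bullet\bar B^2$. Then*

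$$\nabla\Phi[B]=-G\bullet\bar B,\qquad\nabla^2\Phi[B,B]\ge q,\tag{7}$$

$$\sqrt q\,|\nabla^3\Phi[B,B,B]|\le4|\bar B|\,(\nabla^2\Phi[B,B])^{3/2}.\tag{8}$$

*In particular, $\Phi$ is convex and is nonincreasing in the semidefinite order.*

*Proof.* After a congruence we may take $S=I$ and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Replacing the $T_i$ by the $U_j$ changes $V$ by a constant.

Index the standard orthonormal basis of $\mathbb S^n$ by pairs $i\le j$, and let the columns of $\mathcal U$ be the coordinates of $U_1,\dots,U_m$. In this basis the map $X\mapsto(I+tB)^{-1}X(I+tB)^{-1}$ is diagonal, with entries $(1+t\lambda_i)^{-1}(1+t\lambda_j)^{-1}$. Take $J$ as in Proposition 3 and put $Y_r:=\sum_{(i,j)\in J}(\lambda_i^r+\lambda_j^r)$. Then

$$2V(I+tB)=\ln\mathbb E\exp\big(-tY_1+\tfrac12t^2Y_2-\tfrac13t^3Y_3+O(t^4)\big),$$

and $\mathbb EY_r=\sum_jU_j\bullet(B^rU_j+U_jB^r)=2\Sigma\bullet B^r$.

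Let $q_0:=\Sigma\bullet B^2$ and $w_0:=\frac12\operatorname{Var}Y_1$. The derivatives at $t=0$ are

$$V'=-\Sigma\bullet B,\qquad V''=q_0+w_0,$$

$$V'''=-2\Sigma\bullet B^3-\tfrac32\operatorname{Cov}(Y_1,Y_2)-\tfrac12\mathbb E(Y_1-\mathbb EY_1)^3.$$

The summands of $Y_2$ lie in $[0,2|B|^2]$, so Proposition 3 gives $\operatorname{Var}Y_2\le4|B|^2q_0$. It also bounds the third central moment of $Y_1$ by $8|B|w_0$. Hence

$$|V'''|\le|B|\big(2q_0+3\sqrt{2q_0w_0}+4w_0\big)\le\tfrac72|B|(q_0+2w_0).$$

The first three derivatives of $-\ln\det(I+tB)$ are $-\operatorname{trace}B$, $\|B\|^2$ and $-2\operatorname{trace}B^3$. With $w:=c_2w_0$ we therefore obtain (7), together with

$$\Phi''=q+w,\qquad|\Phi'''|\le\tfrac72|B|(q+2w).$$

The maximum of $\sqrt s\,(2-s)$ on $[0,1]$ is $\frac43\sqrt{2/3}<\frac87$. Thus $\sqrt q\,(q+2w)\le\frac87(q+w)^{3/2}$, and (8) follows. □

**Lemma 1.** *For $y\in\mathcal F_2$, problem (4) has a unique minimizer $\bar x$, which is smooth in $(\mu,y)$. At the center $S:=S_2(y,\bar x)$,*

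$$d^\top x=\mu\,G\bullet\overline{T(x)}\quad\text{for all }x.\tag{9}$$

*Let $\dot x$ be the derivative of $\bar x$ along $\xi\in\mathbb R^{m_1}$, and let $B:=W(\xi)+T(\dot x)$. Then*

$$\begin{aligned}\nabla\rho[\xi]&=\mu\nabla\Phi[W(\xi)],\\ \nabla^2\rho[\xi,\xi]&=\mu\nabla^2\Phi[B,B]=\mu\min_{X\in W(\xi)+L}\nabla^2\Phi[X,X],\\ \nabla^3\rho[\xi,\xi,\xi]&=\mu\nabla^3\Phi[B,B,B].\end{aligned}\tag{10}$$

*Proof.* We have $\Phi(S)\ge\Phi(I)-\vartheta_2\ln|S|$. By (3), the objective in (4) tends to infinity with $\|x\|$.

On bounded sets of $S$, the least eigenvalue of the matrix defining $V$ is bounded away from zero. The trace of that matrix is at least $\sum_i\|T_iv\|^2/(\lambda_{\min}(S)|S|)$, where $v$ is a unit eigenvector for $\lambda_{\min}(S)$. By Assumption 3, the objective therefore tends to infinity at the boundary. Its Hessian in $x$ is positive definite by (7). This proves existence, uniqueness and smoothness, and (9) is the optimality condition.

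Differentiating the optimality condition along $\xi$ gives $\nabla^2\Phi[B,X]=0$ for all $X\in L$. The derivative of $B$ lies in $L$, so the chain rule yields (10). □

The Hessian formula of [3] takes $X=W(\xi)$ in (10), and so is only an upper bound. For example, $S_2=x+y$ and $d=1$ give an affine $\rho$, although that formula is positive.

## 4 Characteristics of $\rho$ and $\eta$

### 4.1 Self-Concordance of $\rho(\mu,\cdot)$

The following theorem holds in both the semidefinite and the linear setting.

**Theorem 1.** *Let $(T,d)$ satisfy Assumptions 2 and 3, and let $\mu>0$.*

*(i) Suppose that $(T,d)$ is minimal and $c_2/2+c_0\ge4$, or that $c_0\ge4$. Then $\rho(\mu,\cdot)$ is strongly $\mu$-self-concordant on $\mathcal F_2$ for all $m_1$, $W$ and $D$.*

*(ii) Suppose that $(T,d)$ is not minimal. Then there are $W$ and $D$, with $m_1=1$ and $(-1,\infty)\subseteq\mathcal F_2$, such that for every $c_2>0$ and $\alpha>c_0$ the function $\rho(\mu,\cdot)$ is not $\alpha\mu$-self-concordant on $(-1,\infty)$.*

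*In particular, when $c_0=0$, some $c_2$ gives $\mu$-self-concordance for all $W,D$ if and only if the recourse is minimal, and then $c_2=8$ does.*

The proof needs one lemma for each part.

**Lemma 2.** *If $(T,d)$ is minimal, then $\Sigma\succeq\frac12I$ at every center.*

*Proof.* Let $u$ be a unit eigenvector of $\Sigma$ for its least eigenvalue $\sigma$. In the linear setting $\Sigma$ is diagonal, and we take $u$ to be a coordinate vector.

The recourse is not coercive on $(S^{1/2}u)^\perp=S^{-1/2}(u^\perp)$. By (9), there is therefore $X\in\bar L$ with $\|X\|=1$ and $G\bullet X\le0$ that is positive semidefinite on $u^\perp$. Relative to $\mathbb Ru\oplus u^\perp$, write

$$X=\begin{pmatrix}a&w^\top\\w&X'\end{pmatrix},\qquad G=\begin{pmatrix}g&0\\0&G'\end{pmatrix},$$

where $X'\succeq0$, $g>0$ and $G'\succeq gI$. Then

$$0\ge G\bullet X\ge g(a+\operatorname{trace}X')\ge g(\|X'\|-|a|).$$

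So $\|X'\|\le|a|$, and (6) gives

$$1=a^2+2\|w\|^2+\|X'\|^2\le2(a^2+\|w\|^2)=2u^\top X^2u\le2\sigma.\qquad\square$$

Now suppose that $(T,d)$ is coercive on $v^\perp$, where $\|v\|=1$. Let $r(\mu,t)$ be the function (4) for

$$S_2(t,x):=I+tvv^\top+T(x).$$

**Lemma 3.** *We have $r_t<0<r_{tt}$. There are $a>0$ and $M$ such that, for all $\mu>0$, $t\ge0$ and $x$ with $S_2(t,x)\succ0$,*

$$d^\top x+\mu\Phi(S_2(t,x))\ge a\|x\|-M-\mu\big[M+\vartheta_2\ln(1+\|x\|)+c_0\ln(1+t)\big].\tag{11}$$

*Proof.* Restriction to $v^\perp$ is injective on $L$, so $vv^\top\notin L$ and $B\ne0$ in (10). The two signs now follow from (7) and $G\succ0$.

Congruence by $(I+tvv^\top)^{-1/2}$ leaves the $v^\perp$ block of a matrix unchanged. Hence the matrix defining $V(I+tvv^\top)$ dominates the Gram matrix of these blocks of the $T_i$, which is positive definite. It follows that

$$\Phi(I+tvv^\top)\ge-M-c_0\ln(1+t).$$

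Next, $S_2(t,x)\preceq M(1+\|x\|)(I+tvv^\top)$. Monotonicity and homogeneity of $\Phi$ give the bracket in (11). The remaining terms come from (3) with $E=v^\perp$ and $S_0=I$. □

*Proof of Theorem 1.* (i) By Lemma 2, either hypothesis gives $G\succeq4I$ at every center. Hence $q\ge4\|\bar B\|^2\ge4|\bar B|^2$ there. By (8) and (10), $\rho(\mu,\cdot)$ is $\mu$-self-concordant.

For the boundary behavior, let $y(t)$, $0\le t\le1$, be a segment from a point of $\mathcal F_2$ to a boundary point. For $t<1$ let $S(t)$ be the center and let $h(t):=\rho(\mu,y(t))/\mu$. Then $h''\ge4|S^{-1/2}\dot SS^{-1/2}|^2$.

If $h''$ were bounded, we would have $\dot S\succeq-MS$, and so $S(t)\succeq e^{-M}S(0)$. This would put $y(1)$ in $\mathcal F_2$, which is open. So $h''$ is unbounded near $1$. Letting $t_0\to1$ along a suitable sequence in Proposition 2 gives $h''(t)\ge(1-t)^{-2}$, and thus $h(t)\to\infty$. For a convex function, the limit along such a segment equals the lower limit at $y(1)$ [10, Theorem 7.5].

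(ii) Take $\rho=r$. By (11), $r(\mu,t)/\mu\ge-c_0\ln t-O(1)$ as $t\to\infty$. If $r(\mu,\cdot)/\mu$ is $\alpha$-self-concordant, Proposition 2 gives $r(\mu,t)/\mu\le-\alpha\ln t+O(1)$. Hence $\alpha\le c_0$. □

Part (ii) already applies to $S_2=\operatorname{diag}(1+y+x,\,1+x)$ with $d=1$ and $y>-1$, which meets all the assumptions of [3].

The constant in Lemma 2 is sharp. The recourse with $d=0$ and

$$S_2=\begin{pmatrix}y&x\\x&1\end{pmatrix}$$

is minimal, and has $\bar x=0$ and $\Sigma=\frac12I$. For $c_0=0$ it gives $\rho=-\frac12\mu c_2\ln y+\text{const}$. So the factor 8 cannot be replaced by one below 2.

### 4.2 Minimal Recourse and the Dimensions of the Problem

This subsection concerns the semidefinite setting. We first treat the barrier $V$ before any minimization. Put

$$N_v:=\{vw^\top+wv^\top:w\in\mathbb R^n\},\qquad\kappa:=\min_{v\ne0}\dim(L\cap N_v).$$

The space $N_v$ consists of the matrices whose restriction to $v^\perp$ vanishes. If $Z_1,\dots,Z_p$ is a basis of $L^\perp$, so that $p=n(n+1)/2-m$, then

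$$\dim(L\cap N_v)=n-\operatorname{rank}[Z_1v,\dots,Z_pv].\tag{12}$$

Thus $\kappa\ge n-p$, and almost every $v$ attains $\kappa$.

**Theorem 2.** *Let the $T_i$ be linearly independent with no common null vector, and let $L\ne\mathbb S^n$. Then*

$$\inf_{S\succ0}\lambda_{\min}(\Sigma)=\kappa/2.$$

*For $c>0$, the function $cV$ is 1-self-concordant on the positive definite cone if $c\kappa\ge8$, and only if $c\kappa\ge2$.*

*Proof.* Let $u$ be a unit vector. By congruence, $\dim(\bar L\cap N_u)\ge\kappa$. Every $X\in N_u$ has $\|Xu\|^2\ge\frac12\|X\|^2$. Choosing the first $\kappa$ of the $U_j$ in $N_u$ gives $u^\top\Sigma u\ge\kappa/2$. Sufficiency of $c\kappa\ge8$ now follows from (8).

Since the matrices $vv^\top$ span $\mathbb S^n$, almost every $v$ has $vv^\top\notin L$. Choose such a unit vector attaining $\kappa$, and a basis $X_1,\dots,X_m$ of $L$ whose first $\kappa$ members span $L\cap N_v$.

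Let $S=I+tvv^\top$ with $t\to\infty$, and use blocks relative to $\mathbb Rv\oplus v^\perp$. For $j\le\kappa$, the matrix $\sqrt t\,\bar X_j$ tends to the off-diagonal part of $X_j$. For $j>\kappa$, the matrix $\bar X_j$ tends to the $v^\perp$ block of $X_j$. These $m$ limits are linearly independent, and the two groups are orthogonal. Therefore

$$v^\top\Sigma v\to\kappa/2,\qquad V(S)=-\tfrac\kappa2\ln t+O(1).$$

The first relation identifies the infimum. By (7), $V$ is decreasing with positive second derivative along this ray. So the second relation and Proposition 2 show that $c\kappa\ge2$ is necessary. □

For example, consider a spectrahedron cut from the semidefinite cone by $1\le p\le n/2$ independent equations. Its volumetric barrier, scaled by $8/\kappa$, has parameter at most $8m/\kappa\le8(n+1)$. The general bound $225m\sqrt n$ of [2] is of order $n^{5/2}$ in this case.

**Theorem 3.** *Among recourses satisfying Assumptions 2 and 3:*

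1. *all are minimal if $m>n(n-1)/2$;*
2. *the minimal ones form a Lebesgue null set if $m\le n(n-1)/2$;*
3. *none is minimal if $m<n/2$.*

*Proof.* In case 1 we have $p<n$, so $\kappa\ge1$. Restriction to a hyperplane is then never injective on $L$, and the recourse is coercive on no hyperplane. Case 3 follows by taking traces in Lemma 2.

In case 2 we have $p\ge n$. By separation, a recourse with independent $T_i$ is coercive exactly when the affine space $\mathcal Z:=\{Z:T_i\bullet Z=d_i\text{ for all }i\}$ contains some $Z_0\succ0$. Write $\mathcal Z=Z_0+\operatorname{span}(Z_1,\dots,Z_p)$. Minimality is a semialgebraic property that depends only on $\mathcal Z$. Both $(T,d)\mapsto\mathcal Z$ and $(Z_0,\dots,Z_p)\mapsto\mathcal Z$ are submersions onto the manifold of these affine spaces. It therefore suffices to treat almost every $(Z_0,\dots,Z_p)$.

For almost every $(Z_0,Z_1)$, the eigenvalue $\lambda$ of $Z_0^{-1/2}Z_1Z_0^{-1/2}$ with largest modulus is simple and nonzero. Then $Z:=Z_0-Z_1/\lambda$ is positive semidefinite with a one-dimensional kernel $\mathbb Rv$, and $Z_1v\ne0$. For almost every $Z_2,\dots,Z_p$, the vectors $Z_jv$ span $\mathbb R^n$, so that $L\cap N_v=\{0\}$ by (12).

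Suppose that $T(x)$ is positive semidefinite on $v^\perp$ and that $d^\top x=Z\bullet T(x)\le0$. Since $Z$ is positive definite on $v^\perp$, we get $T(x)\in N_v$, and so $x=0$. Thus the recourse is coercive on $v^\perp$. □

Case 3 also holds in the linear setting. When $d=0$ it is Steinitz's classical bound that a positive basis of $\mathbb R^m$ has at most $2m$ members (see [5]).

### 4.3 Stochastic Linear Programs

Theorem 1(ii) chooses $W$ and $D$. For SLP's no special choice is needed. Here we identify $T$ with the $n\times m$ matrix whose columns are the diagonals of the $T_i$.

**Theorem 4.** *Consider an SLP satisfying Assumptions 1–3, with $c_0=0$. Suppose that no $d^{(k)}$ is a linear combination of fewer than $m_2$ rows of $T^{(k)}$, and that $\sum_kQ^{(k)}$ is not affine on $\mathcal F_0$. Then, for any $c_1,c_2,\alpha>0$ and all sufficiently small $\mu$, the function $\eta(\mu,\cdot)$ is not $\alpha\mu$-self-concordant on $\mathcal F_0$.*

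*Proof.* The expected recourse is polyhedral. So there is a segment $y^0+s\xi$, $|s|\le s_0$, in $\mathcal F_0$ on which it equals $a|s|$ plus an affine function, with $a>0$. We claim that on this segment, for each realization and all $\mu\le1$,

$$|\rho(\mu,y)-Q(y)+c_2m\mu\ln\mu|\le M\mu.\tag{13}$$

For the upper bound, choose a strictly feasible $x^\circ(y)$ that is affine along the segment, and let $x^*$ solve (2). The point $(1-\mu)x^*+\mu x^\circ$ has cost at most $Q(y)+M\mu$, and its slack is at least $\mu S_2(y,x^\circ)$. So $V\le M-m\ln\mu$ there.

For the lower bound, let $z$ be an optimal basic dual solution of (2). By hypothesis its support $J$ consists of $m$ independent rows. For any $x$ with positive slacks $s_i$, duality and the Cauchy–Binet formula give

$$d^\top x=Q(y)+\sum_{i\in J}z_is_i,\qquad V\ge\ln|\det T_J|-\sum_{i\in J}\ln s_i.$$

Minimize over the $s_i>0$ separately. Only finitely many $z$ occur, so (13) follows.

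Suppose that $\eta(\mu,\cdot)$ is $\alpha\mu$-self-concordant. Subtracting an affine function from $\eta(\mu,y^0+\mu t\xi)/\mu$, we obtain an $\alpha$-self-concordant $h$ with

$$\big|h(t)-a|t|\big|\le M\quad\text{for }|t|\le N:=s_0/\mu.$$

Fix this $M$, which is independent of $\mu$, and put $t_1:=4M/a$. For small $\mu$ we have $t_1\le N$ and $h(t_1)+h(-t_1)-2h(0)\ge4M$. Hence $h''\ge4M/t_1^2$ somewhere in $[-t_1,t_1]$. By Proposition 2, $h''(t)\ge\alpha(\ell+t)^{-2}$ on $[0,N]$, with $\ell$ independent of $\mu$. Therefore

$$4M\ge h(N)-2h(N/2)+h(0)=\int_0^N\min(t,N-t)\,h''(t)\,dt\ge\int_0^{N/2}\frac{\alpha t\,dt}{(\ell+t)^2}.$$

The last integral tends to infinity as $\mu\to0$. □

The proof is unchanged if $V$ is altered by a bounded amount. It therefore also rules out the universal barrier [9] of the second-stage polyhedron. Indeed, the volume of the polar body lies between the maximum and the sum of the numbers $|\det T_J|/(m!\prod_{i\in J}s_i)$, while $e^V/m!$ is their Euclidean norm.

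### 4.4 Parameters of the Self-Concordant Family

**Theorem 5.** *Let Assumptions 1–3 hold, let $c_1:=2(1+\sqrt{n_1})$, and let every recourse satisfy the hypothesis of Theorem 1(i). Then $\eta(\mu,\cdot)$ is strongly $\mu$-self-concordant on $\mathcal F_0$, with positive definite Hessian. With a prime denoting $\partial/\partial\mu$,*

$$|\nabla\eta'[\xi]|\le\sqrt{\frac\vartheta\mu\nabla^2\eta[\xi,\xi]},\qquad|\nabla^2\eta'[\xi,\xi]|\le\frac{1+2\sqrt{\vartheta_2}}{\mu}\nabla^2\eta[\xi,\xi].\tag{14}$$

We first deal with the first-stage barrier.

**Proposition 5.** *Under Assumption 1, $2(1+\sqrt{n_1})V_1$ is strongly 1-self-concordant on $\mathcal F_1$ with positive definite Hessian, and $(\nabla V_1[\xi])^2\le m_1\nabla^2V_1[\xi,\xi]$.*

*Proof.* Apply §3.2 to the $A_i$, with $B=A(\xi)\ne0$. Then $\bar B\in\bar L$. If $\lambda_i$ are the eigenvalues of $\bar B$, (6) gives, as in [2],

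$$\Sigma\bullet\bar B^2\ge\frac{\sum_i\lambda_i^4}{\sum_i\lambda_i^2}\ge\tau|\bar B|^2,\qquad\tau:=\frac2{1+\sqrt{n_1}}.$$

The second inequality holds because, when $|\bar B|=1$,

$$\sum_i(\lambda_i^4-\tau\lambda_i^2)\ge1-\tau-(n_1-1)\tau^2/4=0.$$

So $q\ge4|\bar B|^2$ for the scaled barrier, and (7) and (8) apply. The gradient bound is $(\Sigma\bullet\bar B)^2\le m_1\,\Sigma\bullet\bar B^2$. That $V_1$ tends to infinity at the boundary is known [2, 9]. □

*Proof of Theorem 5.* The first assertion follows by adding the functions in Theorem 1(i) and Proposition 5.

For one realization define

$$R(y,s):=\min_x\{d^\top x+\Phi(W(y)-sD+T(x))\}.$$

This is an instance of (4) with one more first-stage variable, so $R$ is 1-self-concordant. With $z:=(y,1)/\mu$, homogeneity gives

$$\rho(\mu,y)=\mu R(z)-\vartheta_2\mu\ln\mu.$$

Taking $X=S$ in (10) gives $\nabla^2R(z)[z,z]\le\nabla^2\Phi(S)[S,S]=\vartheta_2$. Identify $\xi$ with $(\xi,0)$. Then

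$$\nabla\rho'[\xi]=-\frac{\nabla^2R[z,\xi]}\mu,\qquad\nabla^2\rho[\xi,\xi]=\frac{\nabla^2R[\xi,\xi]}\mu,$$

$$\nabla^2\rho'[\xi,\xi]=-\frac{\nabla^2R[\xi,\xi]+\nabla^3R[z,\xi,\xi]}{\mu^2}.$$

So $\rho$ satisfies (14) with $\vartheta_2$ in place of $\vartheta$. By Proposition 5, $\mu c_1V_1$ satisfies it with $c_1m_1$ in place of $\vartheta$. Summing and applying the Cauchy–Schwarz inequality proves (14). □

## 5 A Class of Volumetric Barrier Algorithms

We use the path-following scheme of [3, 14], with the derivatives (10). The Newton direction and the proximity measure are

$$\Delta y:=-(\nabla^2\eta)^{-1}\nabla\eta,\qquad\delta(\mu,y):=\big(\nabla^2\eta[\Delta y,\Delta y]/\mu\big)^{1/2}.$$

Each evaluation requires the $K$ independent problems (4), which we assume are solved exactly.

**Algorithm 1.** Given $\epsilon>0$, $\gamma\in(0,1)$, $\beta>0$ and $(\mu^0,y^0)$ with $\delta(\mu^0,y^0)\le\beta$, start from $(\mu,y):=(\mu^0,y^0)$.

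1. If $\mu\le\epsilon$, return $y$ and the minimizers $\bar x^{(k)}$.
2. Set $\mu:=\gamma\mu$.
3. While $\delta(\mu,y)>\beta$, choose a step length $\theta$ and set $y:=y+\theta\Delta y$.
4. Go to step 1.

## 6 Complexity Analysis

Until §6.3 we assume the hypotheses of Theorem 5 and take $\beta:=1/9$. The arguments follow the usual pattern [9, 14]. Let $\phi^*$ be the optimal value of (1), and let

$$\phi(\mu,y):=b^\top y+\sum_k(d^{(k)})^\top\bar x^{(k)}=\eta(\mu,y)-\mu\eta'(\mu,y)$$

be the cost of the current feasible solution.

**Lemma 4.** *If $\delta(\mu,y)\le1/9$, then $\eta(\mu,y)-\min\eta(\mu,\cdot)\le\mu/72$ and $\phi(\mu,y)-\phi^*\le2\vartheta\mu$.*

*Proof.* Apply Proposition 1 to $\eta/\mu$. Its minimizer $y^*$ satisfies $\|y-y^*\|_y\le1/8$, and convexity gives the first bound.

The point $z^*:=(y^*,\bar x^{(1)},\dots,\bar x^{(K)})$, with the $\bar x^{(k)}$ taken at $y^*$, minimizes the total cost plus $\mu\Psi$, where $\Psi$ is the sum of all the weighted barriers. For any $S'\succeq0$, (7) gives $\nabla\Phi(S)[S'-S]\le\operatorname{trace}G=\vartheta_2$, and likewise in the first stage. Hence $\nabla\Psi(z^*)[z-z^*]\le\vartheta$ for every feasible $z$. It follows that $\phi(\mu,y^*)\le\phi^*+\vartheta\mu$.

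Integrating the first inequality of (14) from $y$ to $y^*$, with Proposition 1(1), gives $|\eta'(\mu,y)-\eta'(\mu,y^*)|\le\sqrt\vartheta/7$. Therefore

$$\phi(\mu,y)-\phi^*\le\mu\big(\vartheta+\sqrt\vartheta/7+1/72\big)\le2\vartheta\mu.\qquad\square$$

### 6.1 Short-Step Algorithms

**Theorem 6.** *Under the hypotheses of Theorem 5, let $\beta:=1/9$, $\gamma:=\exp(-0.1/\sqrt\vartheta)$, $\theta:=1$ and $\epsilon<\mu^0$. Then Algorithm 1 takes at most $\lceil10\sqrt\vartheta\ln(\mu^0/\epsilon)\rceil$ Newton steps, and returns a feasible solution of cost at most $\phi^*+2\vartheta\epsilon$.*

*Proof.* Fix $y$ and $\xi\ne0$, and put $h(\mu):=\nabla\eta[\xi]/(\mu\nabla^2\eta[\xi,\xi])^{1/2}$. Then $\delta$ is the maximum of $|h|$ over $\xi$. By (14),

$$|\mu h'|\le\sqrt\vartheta+(1+\sqrt{\vartheta_2})|h|\le\sqrt\vartheta\,(1+2|h|).$$

If $\delta(\mu,y)\le1/9$, integration gives $1+2\delta(\gamma\mu,y)\le\frac{11}9e^{0.2}<\frac32$. So $\delta(\gamma\mu,y)<1/4$, and by Proposition 1 one Newton step restores $\delta\le1/9$. Lemma 4 gives the accuracy. □

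For minimal recourse with $c_0=0$ and $c_2=8$, the parameter is

$$\vartheta=2(1+\sqrt{n_1})\,m_1+8Km_2.$$

The corresponding quantity stated in [3] is $225(m_1\sqrt{n_1}+m_2n_2^{3/2})(1+K)$.

### 6.2 Long-Step Algorithms

**Theorem 7.** *Under the hypotheses of Theorem 5, let $\beta:=1/9$, $\theta:=1/(1+\delta)$ and $\epsilon<\mu^0$, and fix $\gamma\in(0,1)$. Then Algorithm 1 takes $O(\vartheta\lceil\ln(\mu^0/\epsilon)\rceil)$ Newton steps, and returns a feasible solution of cost at most $\phi^*+2\vartheta\epsilon$.*

*Proof.* Let $\delta(\mu,y)\le1/9$. At any strictly feasible point, the barrier objective for $\gamma\mu$ equals $\gamma$ times the barrier objective for $\mu$, plus $1-\gamma$ times the cost. Hence

$$\eta(\gamma\mu,y)\le\gamma\eta(\mu,y)+(1-\gamma)\phi(\mu,y),$$

$$\inf\eta(\gamma\mu,\cdot)\ge\gamma\min\eta(\mu,\cdot)+(1-\gamma)\phi^*.$$

By Lemma 4, the difference between the left sides is at most $\gamma\mu/72+2(1-\gamma)\vartheta\mu$. Each damped step lowers it by at least $\gamma\mu(1/9-\ln(10/9))$. So each reduction of $\mu$ costs $O(\vartheta)$ steps. □

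### 6.3 Non-Minimal Recourse

For non-minimal recourse with $c_0=0$, the proximity test itself is unreliable. No rule for the step length can correct this.

**Theorem 8.** *Let $(T,d)$ be a non-minimal recourse satisfying Assumptions 2 and 3. Let $c_0=0$, let $c_1,c_2,\beta>0$, and let $\epsilon_0\in(0,1)$. There is an instance with this recourse and $m_1=n_1=K=1$ such that $0\in\mathcal F_0$ and:*

1. *$\eta(1,0)\le\inf\eta(1,\cdot)+\epsilon_0$;*
2. *$\delta(\mu,0)\le\beta$ for every $\mu\in[\epsilon_0,1]$;*
3. *the objective of (1) at $y=0$ is at least $\phi^*+c_1$.*

*Thus, if $\epsilon_0=\gamma\epsilon$, Algorithm 1 started at $(\mu^0,y^0)=(1,0)$ never moves and has error at least $c_1$. The same is true with the Hessian formula of [3].*

*Proof.* We use the function $r$ of Lemma 3. Limits are taken as $t\to\infty$, and all estimates are uniform in $\mu\in[\epsilon_0,1]$.

By (11), $r(\mu,t)$ decreases to a finite limit for each $\mu>0$. Since $r$ is concave in $\mu$, the convergence is uniform on $[\epsilon_0,1]$ [10, Theorem 10.8]. Convexity in $t$ then gives

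$$t|r_t(\mu,t)|\le2\big(r(\mu,t/2)-r(\mu,t)\big)\to0.$$

The minimizers $\bar x$ stay bounded, by (11) and $r\le\mu\Phi(I)$. At the center $S$ put

$$\omega:=v^\top S^{-1}v,\qquad u:=S^{-1/2}v/\sqrt\omega,\qquad\sigma:=u^\top\Sigma u.$$

Then $\omega\ge1/(v^\top Sv)\ge1/(t+M)$ and $r_t=-\mu c_2\omega\sigma$. It follows that $\sigma\to0$.

By (7) and (10), $r_{tt}\ge\mu c_2\omega^2\,\Sigma\bullet(uu^\top+X)^2$ for some $X\in\bar L$. From (6) we have

$$\|Xu\|^2\le\sigma\|X\|^2,\qquad\|\Sigma u\|^2\le m\sigma,\qquad\Sigma\bullet X^2\ge\|X\|^2/n.$$

Therefore

$$\Sigma\bullet(uu^\top+X)^2\ge\sigma-2\sqrt m\,\sigma\|X\|+\|X\|^2/n\ge\sigma-mn\sigma^2,$$

and, for large $t$,

$$\frac{r_t^2}{\mu r_{tt}}\le\frac{c_2\sigma}{1-mn\sigma}\to0.$$

Choose $t_0>0$ so that this ratio is at most $\beta^2/4$ on $[\epsilon_0,1]$, and so that $r(1,t_0)\le\inf_tr(1,t)+\epsilon_0$. For $N>0$ take

$$b:=-c_1,\qquad S_1(y):=1-y,\qquad S_2(y,x):=I+(t_0+Ny)vv^\top+T(x).$$

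Then

$$\eta(\mu,y)=-c_1y-\mu c_1\ln(1-y)+r(\mu,t_0+Ny).$$

Claim 1 holds because $-y-\ln(1-y)\ge0$. Claim 3 holds because $Q(1)\le Q(0)$. Finally,

$$\delta(\mu,0)\le\frac{c_1+N|r_t(\mu,t_0)|}{N\sqrt{\mu r_{tt}(\mu,t_0)}}\le\frac{c_1}{N\sqrt{\mu r_{tt}(\mu,t_0)}}+\frac\beta2,$$

which proves claim 2 for large $N$. The Hessian formula of [3] is at least the true Hessian, so using it can only decrease $\delta$. □

## 7 Concluding Remarks

Under Assumptions 2 and 3, minimality is the exact condition for the volumetric recourse function to be self-concordant for all technology matrices and right-hand sides. For any other recourse, a logarithmic term of weight at least 1 is necessary, and weight 4 is sufficient.

Volumetric barriers are attractive when $n_2$ is much larger than $m_2$, but minimality forces $n_2\le2m_2$. Accordingly, our iteration bounds do not improve on the logarithmic barrier [7, 14] in their dependence on $Kn_2$. The obstruction does not affect barriers that are self-concordant in $(y,x)$ jointly, such as those of [2, 6, 11] applied to the full feasible set of a realization.

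Two questions remain open. The best universal value of $c_2$ for minimal recourse lies between 2 and 8, and we have not determined it. We also do not have a semidefinite counterpart of Theorem 4, which would decide whether an individual SSDP admits a constant depending on all of its data.
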